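# The Resolution Limit of Meta-Semi: Sharp Error Rates for Infinite-Capacity Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Semi is a semi-supervised algorithm that filters MixUp samples by their meta gradients and has one tunable hyper-parameter, the MixUp parameter $\beta$. We determine how far tuning and reweighting can improve it in an idealized model. Inputs are uniform on $[0,1]^d$ with $d\ge2$ fixed, and the positive class is convex. There are $n$ labels, unlimited unlabeled data and no restriction on the predictor. We study the equilibria of training that minimize the labeled loss. For clean labels and the best $\beta\in(0,1]$, the worst-case classification error is $n^{-1/(dK)+o(1)}$, where $K=3+(u-1)/b$ and $b,u$ are the labeled and unlabeled batch sizes. The published batch sizes give $K=5.96$, while a local majority vote has error at most $n^{-1/d+o(1)}$. The best weights in $[\kappa,1]$ replace $K$ by exactly $1+\kappa(K-1)$. Under random label flips at any fixed rate in $(0,1/2)$, Meta-Semi has no polynomial rate: its best error is $\exp\big(-(1+o(1))\sqrt{d^{-1}\log\frac{K}{K-1}\,\log n}\,\big)$.

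## 1 Introduction

Many algorithms for semi-supervised learning (SSL) train on interpolations of labeled and pseudo-labeled samples [3, 11]. Meta-Semi, proposed by Wang, Guo, Song and Huang [12], is a particularly economical one. It applies MixUp [13] to the union of a labeled and an unlabeled batch, and keeps the mixed samples whose gradients agree with the labeled gradient. Only the MixUp parameter $\beta$ is tuned. The ratio of the two batch sizes is fixed at 1:3.

The theory in [12] concerns convergence to a stationary point of the labeled loss. An expressive model has many such points, so this leaves the test error open. It also leaves open what could be gained from a better $\beta$ or better weights.

In this paper, we answer both questions for unrestricted predictors, unlimited unlabeled data and uniform inputs on a cube. Meta-Semi uses soft, unsharpened pseudo labels in a single loss, so its equilibria solve a linear integral equation. In that equation, a label from the same class as the test point competes with labels and pseudo labels from all larger distances. We compute the balance between them, and hence the width below which a class region is erased.

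Three results follow for convex classes and $\beta\in(0,1]$. With clean labels, the smallest resolvable width is $n^{-1/(dK)+o(1)}$, which is the spacing of only $n^{1/K}$ points. The exponent $K$ is set by the batch sizes, and no choice of $\beta$ reduces it. Reweighting can reduce it, and we find the exact trade-off with the range of the weights. With noisy labels, Meta-Semi converges more slowly than any polynomial, and we find the constant in the exponent. The lower bounds hold even if $\beta$ is chosen with knowledge of the test error.

## 2 Related Work

**MixUp with unrestricted models.** Chidambaram et al. [5] compute the optimal classifier for supervised MixUp and give datasets on which it fails. We adopt their approach of optimizing over an essentially unrestricted function class. Verma et al. [11] show that interpolation consistency regularizes higher derivatives. Neither work gives error rates for a predictor that supplies its own pseudo labels.

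**Singular kernels.** Mixing a labeled point $x_i$ with unlabeled data produces a kernel of order $|x-x_i|^{\beta-d}$, so the closest earlier results concern interpolating kernel averages. Devroye et al. [7] prove consistency for the kernel $|x-x_i|^{-d}$. Mitra and Sire [8] obtain its $1/\log n$ regression risk and the size of the spikes around training points. Barzilai et al. [1] show that a fixed weaker singularity can misclassify a small region surrounded by the other class. Our lower bounds build on these two effects. We obtain matching rates when the singularity varies with $n$, pseudo labels feed back into the targets and, for clean labels, the weights are chosen adversarially. Truncating a singular kernel restores polynomial rates [2], and our optimal weights use that idea.

**Infinite unlabeled data.** Nadler et al. [9] use this limit to show that Laplacian regularization degenerates. Comparison principles and barriers are standard tools for graph-based SSL in such limits [4]. We apply them to a nonlocal equation.

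**Meta reweighting.** Ren et al. [10] introduced the online reweighting scheme on which Meta-Semi builds. Das et al. [6] show that a one-step horizon can select poor weights. The obstruction here is different: weights with different error exponents all attain the minimum labeled loss.

## 3 Method

We first define the model, then derive the equation satisfied by its equilibria, and finally estimate the solutions.

### 3.1 The Infinite-Capacity Model

Fix $d\ge2$ and let $\Omega=[0,1]^d$. The positive class is a convex set $A\subseteq\Omega$. The labeled inputs $x_1,\dots,x_n$ are independent and uniform on $\Omega$, with empirical measure $\mu_n$. Each label $y_i$ is $1_A(x_i)$, flipped independently with probability $p\in[0,1/2)$. A predictor is any Borel function $f:\Omega\to[0,1]$. Writing $|\cdot|$ for volume, its error is
$$\operatorname{err}(f)=\big|\{f>1/2\}\,\triangle\,A\big|.$$

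A batch contains $b\ge2$ random labeled samples and $u\ge1$ fresh uniform inputs. As in [12, Eq. (13)], it is mixed with a uniformly shuffled copy of itself, using $\lambda\sim\mathrm{Beta}(\beta,\beta)$. We allow every $\beta\in(0,1]$, which includes the range used in [12]. At rest the moving-average teacher equals the model, so an unlabeled input $z$ has pseudo label $f(z)$.

Let $(X,Y)$ be a random mixed sample. A *weighting* $w\in[0,1]$ is a Borel function of the sample's two parents, their labeled or unlabeled status, and its mixing coefficient. It may depend on the labeled set, on $A$ and on $f$. A randomized or batch-dependent rule is represented by its conditional mean weight.

**Definition 1.** A predictor $f$ is an *equilibrium* for $w$ if $\mathbb E[w\,(Y-f(X))\mid X]=0$ almost surely.

Equivalently, $f$ minimizes the expected weighted cross-entropy over all predictors when the weights and pseudo labels are frozen.

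### 3.2 The Equilibrium Equation

The *labeled loss* is the expected cross-entropy on mixtures of the labeled batch with itself. It is convex in $f$, so its stationary points are its minimizers.

Meta-Semi accepts a sample when its gradient has a nonnegative inner product with the labeled gradient [12, Eqs. (9) and (10)]. As for any network with a sigmoid output, we take the gradient of a sample to be its residual times a feature vector. The features will not matter. We follow Eq. (9) in accepting ties. The pseudo-code in [12] rejects them, and under that convention every minimizer of the labeled loss is at rest.

Write a mixed input as $x=(1-t)z+tz'$ with $t=\min(\lambda,1-\lambda)$. We call $z$ its *major* parent and $z'$ its *minor* parent. Up to normalization, $t$ has law
$$\pi(dt)=\beta\,[t(1-t)]^{\beta-1}dt,\qquad 0<t\le 1/2.$$
For given $x$ and $t$, define three measures on the *admissible pairs*, namely the $(z,z')\in\Omega^2$ that produce $x$:
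$$m_1=t^{-d}\mu_n(dz),\qquad m_2=(1-t)^{-d}\mu_n(dz'),\qquad m_3=t^{-d}dz=(1-t)^{-d}dz'.$$
They describe the samples in which only the major parent, only the minor parent, or neither parent is labeled. Put
$$K=3+\frac{u-1}{b},\qquad \nu_x=\pi(dt)\,\big[m_1+m_2+(K-3)m_3\big].$$
For a function $\psi$, let $\hat\psi$ equal $y_i$ at a labeled parent $x_i$, and $\psi$ at an unlabeled parent. Define
$$\mathcal G\psi(x)=\int w\,\big[(1-t)\hat\psi(z)+t\hat\psi(z')-\psi(x)\big]\,d\nu_x. \tag{1}$$

**Proposition 1.** *Almost surely, the following hold.*

*(a) At every minimizer of the labeled loss, Meta-Semi chooses $w\equiv1$.*

*(b) Every fixed weighting that is positive on mixtures of two labeled samples has an equilibrium. Each such equilibrium minimizes the labeled loss and satisfies $\mathcal Gf=0$ almost everywhere.*

*Proof.* See Appendix A. ∎

Thus the rest points of Meta-Semi that are stationary for the labeled loss are exactly the equilibria for $w\equiv1$. We call them the *equilibria of Meta-Semi*. Our bounds cover all of them. We also study weights in $[\kappa,1]$, which include any filter whose mean weights differ by a factor of at most $1/\kappa$.

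### 3.3 Resolution Analysis

Set
$$L=\log n,\qquad s=n^{-1/d},\qquad M=\exp(L^{2/3}),\qquad \tau=sM.$$
Here $s$ is the spacing of the labeled inputs, and $\tau=n^{-1/d+o(1)}$. For a width $r$, define
$$Z_{\rm in}=r^\beta-s^\beta,\qquad Z_{\rm out}=1-r^\beta,\qquad \rho=\frac{Z_{\rm in}}{Z_{\rm in}+\kappa(K-1)Z_{\rm out}}. \tag{2}$$
Let $w_r=1$ if both parents are labeled, or if the major parent is labeled and $t\le r$. Let $w_r=\kappa$ otherwise. Throughout, positive constants $c,C$ may depend on $d,K,\kappa,p,\varepsilon$.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$ and $\kappa\in(0,1]$, with $\kappa=1$ if $p>0$. Let $\tau\le r\le\exp(-L^{1/3})$. The following hold with probability tending to one, uniformly in $A$.*

*(a) Let $A$ be the slab $\{x\in\Omega:|x^{(1)}-1/2|\le r\}$. For all $\beta\in(0,1]$ and all weightings in $[\kappa,1]$, every equilibrium satisfies*
$$f\le p+(1-2p)\rho+\varepsilon$$
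*on a subset of $A$ of volume at least $2^{-d}|A|$.*

*(b) Let $A$ be convex, $\beta\le L^{-1/4}$ and $\rho\ge1/2$. Every equilibrium for $w_r$ satisfies*
$$|f-1_A|\le p+(1-2p)(1-\rho)+\varepsilon$$
*outside a set of volume at most $Cr$ if $p=0$, and at most $Cr+CL(\tau^\beta+1/M)$ if $p>0$.*

*Proof.* See Appendix B. ∎

**Interpretation of $\rho$.** A point in the slab receives labels from the slab through samples with $s\lesssim t\lesssim r$, whose mass is about $Z_{\rm in}$. Unlabeled parents at these scales only move information within the slab. For $t\gg r$, all three kinds of samples bring information from outside, and their total mass is about $(K-1)Z_{\rm out}$ when $\beta$ is small. The slab survives when its share $\rho$ exceeds $1/2$.

## 4 Results

### 4.1 Main Results

**Proposition 3 (clean labels).** *Let $p=0$. Fix $\kappa\in(0,1]$ and $\varepsilon\in(0,1)$, and put $K_\kappa=1+\kappa(K-1)$.*

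*(a) There are slabs $A=A_n$ such that, with probability tending to one, for all $\beta\in(0,1]$ and all weightings in $[\kappa,1]$, every equilibrium has*
$$\operatorname{err}(f)\ge c\,n^{-(1+\varepsilon)/(dK_\kappa)}.$$

*(b) Take $\beta=L^{-2}$ and $r=n^{-(1-\varepsilon)/(dK_\kappa)}$. With probability tending to one, uniformly over convex $A$, every equilibrium for $w_r$ has*
$$\operatorname{err}(f)\le C\,n^{-(1-\varepsilon)/(dK_\kappa)}.$$

*For $\kappa=1$, both statements concern the equilibria of Meta-Semi.*

**Proposition 4 (noisy labels).** *Fix $p\in(0,1/2)$ and $\varepsilon\in(0,1)$. Put*
$$\Lambda=\sqrt{\frac{\log n}{d}\,\log\frac{K}{K-1}},\qquad \beta_*=\frac{d\Lambda}{\log n}.$$

*(a) There are slabs $A=A_n$ such that, with probability tending to one, for all $\beta\in(0,1]$, every equilibrium of Meta-Semi has $\operatorname{err}(f)\ge c\,e^{-(1+\varepsilon)\Lambda}$.*

*(b) Take $\beta=\beta_*$. With probability tending to one, uniformly over convex $A$, every equilibrium of Meta-Semi has $\operatorname{err}(f)\le C\,e^{-(1-\varepsilon)\Lambda}$.*

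*Proof.* See Appendix C for both propositions. ∎

For comparison, take a majority vote of the labels in grid cells of side between $\tau$ and $2\tau$. By Lemma 2(i) below, it is correct on every cell that avoids $\partial A$, so its error is $O(\tau)$. Table 1 uses $b=25$ and $u=75$, the CNN-13 batch sizes of [12].

*Table 1: Worst-case error over convex classes with the best $\beta\in(0,1]$. Factors $1+o(1)$ in the exponents are omitted.*

| Method | Labels | Error |
|---|---|---|
| Local majority vote | clean or noisy | at most $n^{-1/d}$ |
| Meta-Semi | clean | $n^{-1/(5.96\,d)}$ |
| Best weights in $[\kappa,1]$ | clean | $n^{-1/((1+4.96\kappa)d)}$ |
| Meta-Semi | noisy | $\exp\big(-\sqrt{\log(5.96/4.96)\,\log n/d}\,\big)$ |

### 4.2 Hyper-parameter Sensitivity

For $\kappa=1$, the equation $\rho=1/2$ has the solution
$$r_*=\Big(\frac{K-1}{K}+\frac{s^\beta}{K}\Big)^{1/\beta}.$$
This is a weighted power mean of the side of the cube and the spacing of the labels. The hyper-parameter $\beta$ sets the order of the mean, while the batch sizes set its weights. As $\beta$ decreases to zero, $r_*$ decreases only to the geometric mean $s^{1/K}$. Adding unlabeled samples to each batch increases $K$, and no batch sizes give $K<3$.

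The right order of $\beta$ also depends on the noise. If $\beta\log n\to\infty$, then $\rho\to0$ for slabs of polynomially small width, so there is no polynomial rate even for clean labels. If $\beta=O(1/\log n)$ and $p>0$, Eq. (8) below gives worst-case error at least $c/\log^3n$.

### 4.3 The Role of the Weights

Suitable 0-1 weights remove the factor $K$. Let $p=0$, $\kappa=0$ and $r=2\tau$, and consider a point $x$ farther than $\sqrt d\,r$ from $\partial A\cup\partial\Omega$. By Lemma 2(i), the samples accepted by $w_r$ have positive $\nu_x$-mass. All their targets lie within $r$ of $1_A(x)$. Every equilibrium therefore has error at most $n^{-1/d+o(1)}$.

By Proposition 1, these equilibria have the same labeled loss as those of Meta-Semi. The pool of mixed samples thus supports a much better classifier, but the labeled loss gives no reason to prefer it.

## 5 Conclusion

For convex classes and uniform inputs, we have determined the best error exponents of Meta-Semi at infinite capacity. For clean labels, we have also determined the exact gain available from weights of bounded ratio. The analysis is asymptotic in a fixed dimension and concerns equilibria. It does not address convergence of training, early stopping, the inductive bias of finite networks, or unlabeled distributions with cluster structure.

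## Broader Impact

In our model, the errors concentrate on thin class regions and around mislabeled points. This suggests checking small subpopulations separately when evaluating MixUp-based SSL. We have run no experiments on trained networks.

## Appendix A: Proof of Proposition 1

Almost surely, the labeled inputs are distinct and no three are collinear. The segments joining them then meet in finitely many points. A mixture of two distinct labeled inputs almost surely avoids these points and the endpoints. A mixture of $(x_i,y_i)$ with itself is $(x_i,y_i)$. Hence the target of a labeled mixture is almost surely a function of its input.

A predictor minimizes the labeled loss exactly when it equals this target almost surely. All labeled residuals then vanish, and so do all meta gradients. Every sample is accepted, and the normalizing sum of the weights is constant. This proves (a).

The union $S$ of the segments has volume zero, so mixtures with an unlabeled parent almost surely avoid it. On $S$, Definition 1 therefore says that $f$ fits the labeled mixtures.

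Outside $S$, note that the ordered pair of major and minor parents is uniform among the $(b+u)^2$ pairs of batch positions, independently of $t$. An unlabeled sample mixed with itself has zero residual. The three remaining types occur in the proportions $bu:bu:u(u-1)$. Changing variables from an unlabeled parent to $x$ gives $m_1,m_2,m_3$. Thus Definition 1 outside $S$ is equivalent to $\mathcal Gf=0$ almost everywhere.

The measure $\nu_x$ is finite unless $x$ is a labeled input. To obtain an equilibrium, start from $f=0$ and repeatedly replace $f(x)$ by the $w\nu_x$-average of the targets, using zero where the mass is zero. The iterates increase and stay in $[0,1]$, so their limit solves $\mathcal Gf=0$ by monotone convergence. Finally, redefine the limit on the null set $S$ to fit the labeled mixtures. ∎

## Appendix B: Proof of Proposition 2

All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in $x,\beta,r,w$ and $A$. Boxes and slabs are parallel to the axes. Let $\delta(x)$ be the distance from $x$ to $\partial\Omega$.

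For fixed $x$ and $t$, each parent of an admissible pair ranges over a box containing $x$, and $|z-x|\le\sqrt d\,t$. If $t\le\delta(x)$, the minor parent ranges over all of $\Omega$.

### B.1 Comparison

**Lemma 1.** *Let $f$ be an equilibrium and let $\psi$ be bounded and Borel. If $\mathcal G\psi\le-a$ almost everywhere on $\{\psi<1\}$ for some $a>0$, then $f\le\psi$ almost everywhere.*

*Proof.* Let $e=f-\psi$ and suppose that $m=\operatorname{ess\,sup}e>0$. Unlabeled parents almost surely avoid any given null set. Hence, for almost every $x$, we have $e\le m$ at $\nu_x$-almost every unlabeled parent.

Take such an $x$ with $e(x)>m/2$, so that $\psi(x)<1$. In $\mathcal Gf-\mathcal G\psi$, a sample from $m_1$ has integrand at most $w(tm-e(x))\le0$. The other samples have integrand at most $m-e(x)$ and total mass at most $C$. Thus $a\le C(m-e(x))$. Choosing $e(x)$ close to $m$ gives a contradiction. ∎

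The lemma also applies to $1-f$ with labels $1-y_i$.

### B.2 Estimates on the Mixing Law and the Sample

Let $Z=Z_{\rm in}+Z_{\rm out}=1-s^\beta$, so that $Z\asymp\min(1,\beta L)$. In particular $\beta\le CZ$, and $\beta=o(Z)$ if $\beta\le L^{-1/4}$. Since $\beta a^\beta\le1/\log(1/a)$ for $0<a<1$, we have
$$\beta a^\beta\le CZ\Big(\frac1L+\frac1{\log(1/a)}\Big). \tag{3}$$
The density of $\pi$ lies between $\beta t^{\beta-1}$ and $(1+2t)\beta t^{\beta-1}$. Therefore
$$\pi([s,\tfrac12])\le2Z,\quad \int t\,d\pi\le C\beta,\quad \pi([a/W,a])\le2\beta a^\beta\log W,\quad \int_0^a\frac ta\,d\pi\le2\beta a^\beta.$$
Together with (3), these give, for each fixed $j$,
$$\int\min\Big(\frac tr,\frac rt\Big)d\pi=o(Z),\quad \pi([sM^{-j},sM^j])=o(Z),\quad \pi([\tau,r])=Z_{\rm in}+o(Z). \tag{4}$$
For the first estimate, split the integral at $r$ and $r\log(1/r)$.

Write $y_i=p+(1-2p)1_A(x_i)+\xi_i$, where $\mathbb E[\xi_i\mid x_i]=0$. Define on $\mathbb R^d$
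$$k(v)=\big(\max(|v|,s/M)^{-d}-(2\sqrt d\,\tau)^{-d}\big)_+,\qquad h(x)=\frac1n\sum_ik(x-x_i).$$
Integration in polar coordinates gives $\int k\le CL^{2/3}$.

**Lemma 2.** *With probability tending to one, uniformly in $A$:*

*(i) Every box $B\subseteq\Omega$ satisfies*
$$\big|\mu_n(B)-|B|\big|+\Big|\frac1n\sum_{x_i\in B}\xi_i\Big|\le C\Big(\sqrt{|B|L/n}+L/n\Big).$$

*(ii) The average of $h$ on every line segment of length at least $sM^{d+2}$ is at most $CL^{2/3}$.*

*Proof.* For (i), apply Bernstein's inequality and a union bound to the boxes with corners on the grid of mesh $1/n$. Any other box differs from one of these within $2d$ grid slabs of width $1/n$. Each of those slabs contains at most $CL$ labeled inputs.

For (ii), subdividing reduces the claim to segments in $[-1,2]^d$ of length between $sM^{d+2}$ and $2sM^{d+2}$. For a fixed segment of comparable length, the average is a sum of $n$ independent variables in $[0,C/M]$, with total mean at most $\int k$. By the Chernoff bound, it exceeds $CL^{2/3}$ with probability at most $e^{-cM}$. Take a union bound over endpoints on the grid of mesh $n^{-3}$. Since $h$ is $n^2$-Lipschitz for large $n$, the bound extends to all segments. ∎

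We work on this event from now on. For $t\ge\tau$, part (i) shows that $m_1$ and $m_2$ agree with $m_3$ up to $o(1)$ on every box of admissible pairs. Indeed, the major parent ranges over volume at most $(2t)^d$, and $nt^d\ge M^d$. Two consequences will be used repeatedly.

- **Total mass.** For $t\ge\tau$, each $m_j$ has mass at most $(1-t)^{-d}+o(1)$. Equality holds up to $o(1)$ if $t\le\delta(x)$.
- **Slabs.** For $t\ge\tau$, the pairs with a parent in a given slab of width $Cr$ have $m_j$-mass at most $Cr/t+o(1)$. By (4), those with $t>r$ have total $\nu_x$-mass $o(Z)$.

Call a sample *close* if its major parent is labeled and $t<\tau$. Let $\nu'_x$ be $\nu_x$ with the close samples removed. Its $t$-marginal is at most $C\pi$. Define
$$Dg(x)=\int\big[(1-t)(g(z)-g(x))_++t(g(z')-g(x))_+\big]\,d\nu'_x,$$
with the terms of labeled parents omitted.

If $g:\Omega\to[0,1]$ is $1/r$-Lipschitz, this integrand is at most $Ct/r$. If $g$ also vanishes outside $2d$ slabs of width $Cr$, then (4) and the slab estimate give
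$$Dg=o(Z). \tag{5}$$

### B.3 A Barrier for the Spikes

Close samples have unbounded mass near the labeled inputs. To control them, let
$$\gamma=\beta\tau^\beta/Z+1/M,\qquad \chi=\min(1,L^{1/6}\gamma h).$$
By (3), $\gamma\le C/L$. Thus $\chi$ has average $O(L^{-1/6})$ on every segment covered by Lemma 2(ii). Moreover,
$$\int\chi\le CL(\tau^\beta+1/M). \tag{6}$$

**Lemma 3.** *If $\chi(x)<1$, the close samples have $\nu_x$-mass $o(Z)$. Also, $D\chi=o(Z)$.*

*Proof.* If $|x-x_i|\le s/M$, then $h(x)\ge M^d/2$ and $\chi(x)=1$. Suppose that $\chi(x)<1$. A major parent $x_i$ requires $t\ge|x-x_i|/\sqrt d$, so the close samples have mass at most
$$\frac{C\beta\tau^\beta}{n}\sum_{|x-x_i|\le\sqrt d\,\tau}|x-x_i|^{-d}\le CZ\gamma h(x)\le CZL^{-1/6}.$$

For the second claim, at most $CM^d$ terms of $h$ are nonzero at any point, by Lemma 2(i). Hence $\chi$ is $C/a$-Lipschitz with $a=sM^{-2d-1}$. By (3) and (4), the ranges $t\le a$ and $a\le t\le sM^{d+4}$ contribute $o(Z)$.

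Cover the remaining range by dyadic intervals $[t_0,2t_0]$ with $sM^{d+3}\le t_0\le1/4$, and consider one of them.

For an unlabeled major parent, fix $z'$. The choices with $|z'-x|<1/M$ have mass $o(1)$ under both volume and $\mu_n$. For any other choice, $z=x+t(x-z')/(1-t)$ traces a segment of length at least $t_0/M$.

For an unlabeled minor parent, fix $z$. The possible choices have mass $O(t_0^d)$, and those with $|z-x|<t_0/M$ have mass $o(t_0^d)$, again under both measures. For any other choice, $z'=z+(x-z)/t$ traces a segment of length at least $1/(2M)$.

In both cases, the speed along the segment, the Jacobian factor and the density of $\pi$ vary by bounded factors. Lemma 2(ii) therefore bounds the contribution of the interval by $o(1)\,\pi([t_0,2t_0])$. Summing gives $o(Z)$. ∎

We will use barriers of the form
$$\psi=p+\varepsilon+(1-2p)g+\zeta+\chi,\qquad g,\zeta:\Omega\to[0,1].$$
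Let $\mathcal G_0$ be the operator (1) with $\nu'_x$ in place of $\nu_x$ and $1_A(x_i)$ in place of $y_i$. Let
$$V(x)=\int_\tau^{1/2}\!\!\int w(1-t)\,dm_1\,\pi(dt).$$
Then, wherever $\psi(x)<1$,
$$\mathcal G\psi(x)\le-\varepsilon V(x)+(1-2p)\mathcal G_0g(x)+D\zeta(x)+o(Z). \tag{7}$$

To verify (7), discard the close samples by Lemma 3. At a labeled parent,
$$y_i-\psi(x)\le-\varepsilon+(1-2p)(1_A(x_i)-g(x))+\xi_i.$$
At unlabeled parents, the increments of $\zeta+\chi$ contribute at most $D\zeta+o(Z)$. The noise terms vanish if $p=0$. If $p>0$, then $w\equiv1$, and Lemma 2(i) bounds them by $o(1)\big(\pi([\tau,\frac12])+\int t\,d\pi\big)=o(Z)$.

In both parts below, $\varphi$ equals $1$ within distance $\sqrt d\,r$ of $A$ and decreases linearly in that distance to $0$ at $(\sqrt d+1)r$. If $\varphi(x)<1$ and $t\le r$, the major parent lies outside $A$.

### B.4 Proof of Part (a)

Take $g=\rho\varphi$. For a large constant $J$, take
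$$\zeta(x)=\min\Big(1,\frac1J\log\frac1{2\delta(x)}\Big).$$
Fix $x$ with $\psi(x)<1$. Then $\delta(x)>\delta_0:=e^{-J}/2$.

**The boundary term.** Let $T(x)$ be the integral of the total mass of $m_3$ over $[\tau,\frac12]$ against $\pi$. For large $n$,
$$T\ge\delta_0^\beta-\tau^\beta\ge\delta_0(1-s^{\beta/2})\ge\delta_0Z/2,\qquad V\ge\kappa T/2-o(Z).$$

The increment of $\zeta$ at a parent is at most $J^{-1/2}$ unless that parent lies within $e^{-\sqrt J}\delta(x)$ of a face of $\Omega$. Each parent ranges over a box containing $x$. For each face and each parent, the exceptional pairs therefore form a box carrying at most a fraction $e^{-\sqrt J}$ of $m_3$. The range $t<\tau$ contributes $o(Z)$ because $\zeta$ is Lipschitz. Consequently,
$$D\zeta\le(K-1)\big(J^{-1/2}+4d\,e^{-\sqrt J}\big)T+o(Z).$$
Choose $J\ge1/\varepsilon$ so large that the coefficient of $T$ is at most $\varepsilon\kappa/4$.

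**The slab term.** We claim that $\mathcal G_0g(x)\le o(Z)$. Labeled minor parents with $t\le r$ contribute at most $C\int_0^rt\,d\pi=o(Z)$, so we may ignore them.

Suppose that $\varphi(x)<1$. Unlabeled parents contribute at most $o(Z)$ by (5). A labeled parent contributes positively only if it lies in $A$. This requires $t>r$, and the slab estimate proves the claim.

Suppose that $\varphi(x)=1$, so $g(x)=\rho$. For $t\le r$, unlabeled parents contribute nonpositively, and labeled major parents contribute at most $(1-\rho)Z_{\rm in}+o(Z)$. For $t>r$, apart from mass $o(Z)$, both parents lie outside the support of $\varphi$. The integrand is then at most $-\kappa\rho$. Hence
$$\mathcal G_0g(x)\le(1-\rho)Z_{\rm in}-\kappa\rho\,\nu_x\{t>r\}+o(Z).$$
If $\beta>L^{-1/4}$, then $Z\asymp1$ and $Z_{\rm in}\le\exp(-L^{1/12})$, which proves the claim. Otherwise $1-\delta_0^\beta=o(Z)$, and the total mass estimate on $[r,\delta_0]$ gives
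$$\nu_x\{t>r\}\ge(K-1)Z_{\rm out}-o(Z).$$
The claim then follows from (2).

**Conclusion.** By (7), $\mathcal G\psi\le-cZ$ on $\{\psi<1\}$. Lemma 1 gives $f\le\psi$ almost everywhere.

The set $A\cap[\frac14,\frac34]^d$ has volume $2^{1-d}|A|$, and $\zeta\le\varepsilon$ on it. It is a union of parallel segments of length $1/2$, so $\chi\le\varepsilon$ on all but a fraction $o(1)$ of it. This proves (a) with $3\varepsilon$ in place of $\varepsilon$, which suffices. ∎

### B.5 Proof of Part (b)

Take $g=1-\rho+\rho\varphi$ and $\zeta=\min(1,(2-\delta/r)_+)$. By (5), $D\zeta=o(Z)$.

Fix $x$ with $\psi(x)<1$. Then $\delta(x)>r$, so $V\ge Z_{\rm in}-o(Z)$. The assumption $\rho\ge1/2$ gives $Z_{\rm in}\ge cZ$.

If $\varphi(x)=1$, then $g(x)=1$ and $\mathcal G_0g(x)\le0$. Otherwise, there are three contributions.

- Labeled major parents with $\tau\le t\le r$ lie outside $A$ and have weight one. They contribute at most $-(1-\rho)Z_{\rm in}+o(Z)$.
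- The other parents with $t\le r$ contribute at most $C\int_0^r(t/r)\,d\pi=o(Z)$.
- Samples with $t>r$ have integrand at most $\kappa\rho$. Their mass is at most $(K-1)Z_{\rm out}+O(\beta)+o(Z)$, and $\beta=o(Z)$.

By (2), the sum is at most $o(Z)$. Inequality (7) and Lemma 1 now give $f\le\psi$ almost everywhere.

If $p=0$, the term $\chi$ can be omitted from $\psi$. Indeed, $\psi(x)<1$ then forces $\varphi(x)<1$, so every close sample has major label zero. Its integrand is at most $3\tau-\varepsilon<0$. It can thus be discarded without Lemma 3, and (7) remains valid.

We have not yet used convexity, so the same argument applies to $1-f$ and $\Omega\setminus A$. At almost every point farther than $Cr$ from $\partial A\cup\partial\Omega$, we obtain
$$|f-1_A|\le p+(1-2p)(1-\rho)+\varepsilon+\chi\,1_{\{p>0\}}.$$
For convex $A$, the excluded neighborhood has volume at most $Cr$. If $p>0$, also exclude $\{\chi>\varepsilon\}$, whose volume is bounded by (6) and Markov's inequality. Rescaling $\varepsilon$ proves (b). ∎

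## Appendix C: Proofs of Propositions 3 and 4

### C.1 Proof of Proposition 3

For (a), we may assume that $\varepsilon$ is small enough that $q=K_\kappa/(1+\varepsilon)>1$. Take the slab with $r=s^{1/q}$. Bernoulli's inequality gives $1-s^\beta\le q(1-r^\beta)$ for every $\beta$. Hence $Z_{\rm in}\le(q-1)Z_{\rm out}$, and
$$\rho\le\frac{q-1}{(q-1)+(K_\kappa-1)}<\frac12.$$
Proposition 2(a), with a sufficiently small tolerance, shows that a volume $cr$ is misclassified.

For (b), the choice $\beta=L^{-2}$ gives $Z_{\rm in}/Z_{\rm out}\to K_\kappa/(1-\varepsilon)-1$. Thus $\rho$ has a limit greater than $1/2$. Proposition 2(b), with a sufficiently small tolerance, gives error at most $Cr$. ∎

### C.2 Proof of Proposition 4

The definitions give $s^{\beta_*}=e^{-\Lambda}$ and $e^{-\beta_*\Lambda}=(K-1)/K$.

**Upper bound.** Take $r=e^{-(1-\varepsilon)\Lambda}$. Then $r^{\beta_*}=((K-1)/K)^{1-\varepsilon}$, so $\rho$ has a limit greater than $1/2$. Also $\tau^{\beta_*}=\exp(-\Lambda+O(L^{1/6}))$. Proposition 2(b) gives error at most
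$$Cr+CL(\tau^{\beta_*}+1/M)\le Cr.$$

**Lower bound for $\beta\ge\beta_*$.** Take the slab with $r=e^{-(1+\varepsilon)\Lambda}$. Then $r^\beta\le((K-1)/K)^{1+\varepsilon}$, and so
$$\rho\le\frac{r^\beta}{r^\beta+(K-1)(1-r^\beta)}\le\frac12-c.$$
Proposition 2(a) gives error at least $cr$.

**Lower bound for $\beta\le\beta_*$.** We keep the same slab. Call $i$ *isolated* if
$$\frac1n\sum_{j\ne i}|x_i-x_j|^{-d}\le L^2.$$
Another input lies within $s/L$ of $x_i$ with probability $O(L^{-d})$. The remaining part of the displayed average has expectation $O(L)$. Thus $i$ fails to be isolated with probability $O(1/L)$. By Markov's inequality and the law of large numbers, with probability tending to one there are at least $cn$ isolated indices with $x_i\in[\frac18,\frac14]^d$ and $y_i=1$. These points lie outside $A$ and have flipped labels.

Fix such an $i$, and define
$$R^d=\frac{s^\beta}{nL^3},\qquad \psi(x)=\frac18+\min\Big(1,\frac{|x-x_i|}{R}\Big).$$
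Isolation gives $|x_i-x_j|^d\ge1/(nL^2)$, so $R=o(|x_i-x_j|)$ for all $j\ne i$. Since $\beta^2L\le C$, we also have $R^\beta\ge cs^\beta$.

We apply Lemma 1 to $1-f$, with labels $1-y_j$. If $\psi(x)<1$, then $|x-x_i|<R$, and $\mathcal G\psi(x)$ has three parts.

- Samples with major parent $x_i$ have integrand at most $2t-1/8$, which is at most $-1/16$ for $t\le1/32$. Every $t\in[8R,16R]$ is admissible, and the range $t>1/32$ has mass $O(\beta/n)$. These samples contribute at most $-c\beta R^{\beta-d}/n+C\beta/n\le-c\beta L^3$.
- Samples with another labeled major parent contribute at most $C\beta n^{-1}\sum_{j\ne i}|x-x_j|^{-d}\le C\beta L^2$.
- Samples with an unlabeled major parent contribute at most $C\int\min(1,t/R)\,d\pi\le C\beta L$.

The sum is at most $-c\beta L^3$. Lemma 1 gives $f\ge5/8$ almost everywhere on the ball of radius $R/4$ around $x_i$. These balls are disjoint and lie in $\Omega\setminus A$. Therefore
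$$\operatorname{err}(f)\ge c\,nR^d=c\,s^\beta/L^3. \tag{8}$$
For $\beta\le\beta_*$, this is at least $c\,e^{-\Lambda}/L^3$, which exceeds $e^{-(1+\varepsilon)\Lambda}$ for large $n$. None of the events used depends on $\beta$, so the bound holds for all $\beta\in(0,1]$ simultaneously. ∎
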